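# Consistency of Self-Normalized Segmentation via a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zhao, Jiang and Shao (2022) on self-normalized multiple change-point estimation. One deterministic inequality controls the test statistic on every window, however many change-points the window contains. The only further ingredient of substance is that Brownian paths are nowhere Lipschitz. The proof uses the assumptions in the main text of that paper, and it allows more general thresholds and change sizes of different orders. The result for a multivariate mean follows by projection. We also examine an alternative assumption from that paper's supplement, proving the theorem under one reading of it and giving a counterexample under the other.

*Keywords*: Brownian motion; Change-point estimation; Localization rate; Nested windows; Self-normalization

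## 1 Introduction

Locating structural breaks in dependent data usually requires an estimate of the long-run variance, and the breaks themselves make that estimate unreliable. Self-normalization (SN) avoids the problem by dividing a contrast by a random quantity of the same scale. See Shao and Zhang (2010) and Zhang and Lavitas (2018) for SN change-point tests, and Heinrichs and Mies (2026) for tests under nonstationary noise.

Zhao, Jiang and Shao (2022), hereafter ZJS, turned SN tests into a segmentation procedure for a general parameter, called SNCP. Their main result, Theorem 3.1, gives the null limit of the scan statistic and shows that SNCP recovers the number and locations of the change-points. Its proof treats windows with zero, one, two and more change-points in turn, and subdivides these cases using an auxiliary sequence. The multivariate mean requires a second proof, based on matrix inversion formulas. We know of no simpler treatment. Zhang, Zhu and Shao (2026) obtain rates that adapt to each change size, but for a different algorithm, and they report that their single change-point proof follows ZJS.

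Our proof does not classify windows by the change-points they contain. At distance $\rho$ from the nearest change-point, the noise-free contrast is at most a constant multiple of $n/\rho$ times the noise-free normalizer. The squared statistic is therefore $O_p(n^2/\rho^2)$ whenever the observed normalizer is not small. Close to a change-point, the signal keeps the normalizer large. Elsewhere, a small normalizer would force the partial sums to be Lipschitz at a point, which a Brownian limit forbids. This last step also replaces a lower bound that ZJS work out only for smooth functions of means (the last lemma of their Section S.6.3).

Several ideas are borrowed. ZJS use the smallest window to detect each change-point, and observe that a nearby change-point inflates the normalizer. The final induction is the usual one for binary segmentation; see Fryzlewicz (2014). The roughness of Brownian paths is due to Paley, Wiener and Zygmund (1933), and we recall the short argument of Dvoretzky, Erdős and Kakutani (1961).

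Section 2 states the results and compares them with those of ZJS, and Section 3 offers closing comments. All proofs are in the supplement below. References to ZJS use the numbering of their arXiv version.

We write $\Rightarrow$ for weak convergence in $D[0,1]$, $B$ for a standard Brownian motion, and $x_+=\max(x,0)$. The relation $x\lesssim y$ means that $x\le cy$ for large $n$, where $c$ depends only on $\epsilon$, $C_1$ and $C_2$ below. We write $x\asymp y$ if $x\lesssim y\lesssim x$. By convention, $0/0=0$ and $x/0=\infty$ for $x>0$.

## 2 Multiple Change-point Estimation

Let $0=k_0<k_1<\dots<k_{m_o}<k_{m_o+1}=n$, where $m_o$ is fixed and $k_j/n\to\tau_j$. On the $j$th segment $(k_{j-1},k_j]$ we observe $Y_t=Y_t^{(j)}$, a stationary series with marginal distribution $F^{(j)}$. For a real functional $\theta(\cdot)$, put $\theta_j=\theta(F^{(j)})$ and $\delta_j=\theta_{j+1}-\theta_j$. These may depend on $n$.

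A *block* is an integer interval $(a,b]$ with $0\le a<b\le n$. Let $\hat\theta_{a,b}$ be the value of $\theta(\cdot)$ at the empirical distribution of $Y_{a+1},\dots,Y_b$. Let $\theta_{a,b}$ be its value at the average of their marginal distributions.

### 2.1 The SNCP algorithm

For $a<i<b$, define the contrast and its normalizer by
$$
\hat C(a,i,b)=\frac{(i-a)(b-i)}{\sqrt n\,(b-a)}\,(\hat\theta_{a,i}-\hat\theta_{i,b}),\qquad
\hat N(a,b)=\Big\{\frac1n\sum_{a<i<b}\hat C(a,i,b)^2\Big\}^{1/2}.
$$
The statistic that ZJS denote by $T_n(a+1,k,b)$ is
$$
T(a,k,b)=\frac{b-a}{n}\cdot\frac{\hat C(a,k,b)^2}{\hat N(a,k)^2+\hat N(k,b)^2}.\tag{1}
$$

Fix $\epsilon\in(0,1/2)$ with $\epsilon<\min_j(\tau_j-\tau_{j-1})$, and let $h=\lfloor n\epsilon\rfloor$. A *window* with centre $k$ is a triple $(a,k,b)=(k-ph,k,k+qh)$, where $p,q\ge1$ are integers, $a\ge0$ and $b\le n$. Let $T_{s,e}(k)$ be the maximum of (1) over the windows with centre $k$ that satisfy $s\le a$ and $b\le e$. If there is no such window, set $T_{s,e}(k)=0$.

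Given a block $(s,e]$ and a threshold $K_n$, SNCP takes a maximizer $\hat k$ of $T_{s,e}$. It stops if $T_{s,e}(\hat k)\le K_n$. Otherwise it records $\hat k$ and repeats the step on $(s,\hat k]$ and $(\hat k,e]$. Started from $(0,n]$, it returns points $\hat k_1<\dots<\hat k_{\hat m}$.

### 2.2 Assumptions and main result

Following ZJS, expand
$$
\hat\theta_{a,b}=\theta_{a,b}+\bar\xi_{a,b}+r_{a,b},
$$
where $\bar\xi_{a,b}$ is an average of partial influence functions and $r_{a,b}$ is a remainder. On a block inside the $j$th segment, $\bar\xi_{a,b}=(b-a)^{-1}\sum_{a<t\le b}\xi_j(Y_t^{(j)})$, where $\xi_j$ is the influence function at $F^{(j)}$. The form of $\bar\xi_{a,b}$ on other blocks will not matter. The maxima below run over all blocks.

**Assumption 1.** (i) For each $j$ there is $\sigma_j>0$ such that $W_{n,j}(u):=n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}\xi_j(Y_t^{(j)})\Rightarrow\sigma_jB(u)$. (ii) $\max\,(b-a)|\bar\xi_{a,b}|=O_p(n^{1/2})$.

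**Assumption 2.** $R_n:=n^{-1/2}\max\,(b-a)|r_{a,b}|=o_p(1)$.

**Assumption 3.** $\max|\theta_{a,b}-\bar\theta_{a,b}|=o(n^{-1/2})$, where $\bar\theta_{a,b}$ is the average of the $\theta_j$, weighted by the shares of their segments in $(a,b]$.

For functionals that are not nearly linear, the following may be used instead.

**Assumption 3′.** There are constants $0<C_1\le C_2<\infty$ such that, for all $a<i<b$, both $(i-a)|\theta_{a,i}-\theta_{a,b}|$ and $(b-i)|\theta_{i,b}-\theta_{a,b}|$ lie between $C_1$ and $C_2$ times $\frac{(i-a)(b-i)}{b-a}|\theta_{a,i}-\theta_{i,b}|$.

**Assumption 4.** $K_n\to\infty$, and $K_n=o(n\delta_j^2)$ for $j=1,\dots,m_o$.

To describe the null limit, let $\Delta_f(x,y,z)=f(y)-f(x)-\frac{y-x}{z-x}\{f(z)-f(x)\}$ and
$$
\mathcal T_f(x,u,z)=\frac{(z-x)\,\Delta_f(x,u,z)^2}{\int_x^u\Delta_f(x,y,u)^2\,dy+\int_u^z\Delta_f(u,y,z)^2\,dy}.
$$

**Theorem 1.** *(i) If $m_o=0$ and Assumptions 1(i) and 2 hold, then*
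$$
\max_kT_{0,n}(k)\ \overset{\mathcal D}{\longrightarrow}\ G_\epsilon=\max_{\substack{p,q\ge1\\(p+q)\epsilon\le1}}\ \sup_{p\epsilon\le u\le1-q\epsilon}\mathcal T_B(u-p\epsilon,\,u,\,u+q\epsilon).
$$
*(ii) Let $m_o\ge1$, and let Assumptions 1, 2, 4 and either 3 or 3′ hold. For any sequences $\iota_j=\iota_{n,j}$ with $\iota_j/n\to0$ and $\iota_j|\delta_j|/\sqrt n\to\infty$,*
$$
P\big(\hat m=m_o\ \text{ and }\ |\hat k_j-k_j|\le\iota_j\ \text{ for }j=1,\dots,m_o\big)\to1 .
$$

Assumptions 1–3 are Assumptions 3.1–3.3 of ZJS, except that we do not need joint convergence across segments. Their theorem is the case $\delta_j=c_j\delta$ with fixed $c_j\neq0$, $\iota_j=\iota_n$, and $K_n=(n\delta^2)^\kappa$, where $n\delta^2\to\infty$ and $\kappa\in(1/2,1)$. For changes of different orders, they remark that $\iota_n\gg\sqrt n\,\delta_{\max}/\delta_{\min}^2$ suffices. In Theorem 1, each rate depends only on the size of the corresponding change.

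**Remark 1** (The alternative assumption of ZJS). ZJS state, without a detailed proof, that their Assumption 3.3 can be replaced by Assumption 3.3\* of their supplement. The latter consists of two displayed inequalities together with their Assumption 2.3, which concerns mixtures of a pair of distributions. With several change-points, one must say which pairs are meant.

- If the pairs are the distributions of any two adjacent blocks, their Assumption 2.3 gives our Assumption 3′. Theorem 1 then applies, and the displayed inequalities are not needed.
- If only pairs of the $F^{(j)}$ are meant, the claim is false. Section S.4 gives a counterexample.

ZJS verify Assumption 3.3\* for variance and for quantiles. Section S.3 verifies Assumption 3′ in both settings.

**Remark 2** (Two conventions). Our maxima include blocks of one observation. Such blocks occur in (1), and ZJS apply their bounds to them as well. Also, ZJS print $G_\epsilon$ with $u$ restricted to the open interval $(\epsilon,1-\epsilon)$. By continuity this makes no difference unless $1/\epsilon$ is an integer. In that case the endpoints must be kept, because SNCP scans windows that converge to $(0,\epsilon,1)$ and $(0,1-\epsilon,1)$ after rescaling.

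### 2.3 Extension to a multivariate mean

Suppose that $Y_t=\theta_j+X_t\in\mathbb R^d$ on the $j$th segment, and let $\hat\theta_{a,b}$ be the sample mean. SNCP now uses
$$
T^*(a,k,b)=\frac{b-a}{n}\,\hat C(a,k,b)^\top\hat V^{-1}\hat C(a,k,b),
$$
where $\hat V$ is the denominator $\hat N(a,k)^2+\hat N(k,b)^2$ of (1) with each $\hat C^2$ replaced by $\hat C\hat C^\top$. The next result contains Theorem 3.2(ii) of ZJS.

**Theorem 2.** *Suppose that $n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}X_t\Rightarrow\Sigma^{1/2}\mathcal B_d(u)$, where $\Sigma$ is positive definite and $\mathcal B_d$ is a standard $d$-dimensional Brownian motion. Then Assumption 4 implies the conclusion of Theorem 1(ii), with $|\delta_j|$ read as the Euclidean norm in both.*

## 3 Conclusion

The consistency of SNCP comes down to comparing a contrast with its own normalizer. This comparison is uniform in the change sizes, so unequal changes and multivariate means require little extra work. We have not tried to improve the rate $\sqrt n/|\delta_j|$. It would also be of interest to let $\epsilon\to0$, which would require a quantitative form of Lemma S.2 below.

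---

# Supplementary Material

Section S.1 contains the whole proof of Theorem 1, and Section S.2 proves Theorem 2. Sections S.3 and S.4 justify Remark 1 and are not used in either proof.

## S.1 Consistency for a general univariate parameter

### S.1.1 Signal and noise

Set $\mu_{a,b}=\bar\theta_{a,b}$ under Assumption 3, and $\mu_{a,b}=\theta_{a,b}$ under Assumption 3′. Define $C$ and $N$ in the same way as $\hat C$ and $\hat N$, with $\mu$ in place of $\hat\theta$. In both cases $\mu_{a,b}=\theta_j$ on blocks inside the $j$th segment, and
$$
(i-a)|\mu_{a,i}-\mu_{a,b}|\ \asymp\ \frac{(i-a)(b-i)}{b-a}|\mu_{a,i}-\mu_{i,b}|\ \asymp\ (b-i)|\mu_{i,b}-\mu_{a,b}|.\tag{S.1}
$$
For weighted averages the three terms are equal. The middle term is $\sqrt n\,|C(a,i,b)|$.

The assumptions give
$$
Z_n:=n^{-1/2}\max\,(b-a)|\hat\theta_{a,b}-\mu_{a,b}|=O_p(1).
$$
Since $\frac{b-i}{b-a}+\frac{i-a}{b-a}=1$, the triangle and Minkowski inequalities yield, for all arguments,
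$$
|\hat C-C|\le Z_n,\qquad|\hat N-N|\le Z_n.\tag{S.2}
$$

Let $\ell=\lfloor h/4\rfloor$, so that $\ell\asymp n$. Take $n$ large enough that every segment is longer than $h$. The next two lemmas are proved in Section S.1.3.

**Lemma S.1.** *Let $b-k\ge h$, $k_{j-1}\le k<k_j$ and $\rho=k_j-k$.*

*(a) If $\rho\ge\ell$, then $\sqrt n\,|\mu_{i,b}-\theta_j|\lesssim N(k,b)$ for $k\le i\le k+\ell$.*

*(b) If $\rho<\ell$, then $\sqrt n\,\big(|\delta_j|+|\mu_{k,b}-\theta_j|\big)\lesssim(n/\rho)\,N(k,b)$.*

Relation (S.1) is invariant under time reversal, so the mirror image of this lemma holds for blocks $(a,k]$.

**Lemma S.2.** *Uniformly over the blocks $(k,b]$ covered by Lemma S.1(a), $1/\hat N(k,b)=O_p(1)$.*

### S.1.2 Proof of Theorem 1

**No change-point.** Write $W=W_{n,1}$. The expansion of $\hat\theta$ gives
$$
\big|\hat C(a,i,b)-\Delta_W(a/n,i/n,b/n)\big|\le R_n .
$$
Since $n\epsilon-1<h\le n\epsilon$, for large $n$ a pair $(p,q)$ occurs in some window exactly when $(p+q)\epsilon\le1$. For such a pair, the rescaled centres $k/n$ form a set within Hausdorff distance $O(1/n)$ of $[p\epsilon,1-q\epsilon]$.

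By Assumption 1(i), $W$ is bounded in probability and asymptotically equicontinuous. Hence the numerator and denominator of $T(k-ph,k,k+qh)$ differ by $o_p(1)$ from those of $\mathcal T_W(u-p\epsilon,u,u+q\epsilon)$, uniformly over $|k/n-u|=O(1/n)$.

The denominator of $\mathcal T_B(u-p\epsilon,u,u+q\epsilon)$ is continuous in $u$. Almost surely it never vanishes, because $B$ is affine on no interval, so its minimum over $u$ is positive. The continuous mapping theorem and the identity $\mathcal T_{\sigma_1B}=\mathcal T_B$ prove (i).

**The basic inequality.** Now let $m_o\ge1$, and let $\rho(k)$ be the distance from $k$ to the nearest change-point. Consider any window $(a,k,b)$ with $k_{j-1}<k<k_j$. Lemma S.1 and its mirror image give
$$
|C(a,k,b)|\le\sqrt n\,|\mu_{a,k}-\theta_j|+\sqrt n\,|\mu_{k,b}-\theta_j|\lesssim\frac n{\rho(k)}\{N(a,k)+N(k,b)\}.
$$
By (1) and (S.2), it follows that
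$$
\boxed{\ \sqrt{T(a,k,b)}\ \lesssim\ \frac n{\rho(k)}\Big\{1+\frac{Z_n}{\hat N(a,k)+\hat N(k,b)}\Big\}.\ }\tag{S.3}
$$

**The size of the statistic.** Far from the change-points, (S.3) and Lemma S.2 give
$$
\max_{\rho(k)\ge\ell}T_{0,n}(k)=O_p(1).\tag{S.4}
$$

If $\iota_j<|k-k_j|<\ell$, apply Lemma S.1(b) or its mirror image to the side of the window that contains $k_j$. This gives $N(a,k)+N(k,b)\gtrsim\iota_j|\delta_j|/\sqrt n\to\infty$. By (S.2), the expression in braces in (S.3) is $1+o_p(1)$ uniformly over these windows. Therefore
$$
\max_{\iota_j<|k-k_j|<\ell}T_{0,n}(k)=O_p(n^2/\iota_j^2)=o_p(n\delta_j^2).\tag{S.5}
$$

Finally, let $T_j=T(k_j-h,k_j,k_j+h)$. On this window $|C|=h|\delta_j|/(2\sqrt n)$, and $N=0$ on both sides. By (S.2),
$$
T_j\ge\frac hn\cdot\frac{\big(h|\delta_j|/(2\sqrt n)-Z_n\big)_+^2}{Z_n^2},\qquad\text{so that}\qquad\frac{n\delta_j^2}{T_j}=O_p(1).\tag{S.6}
$$

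**Consistency.** By (S.4)–(S.6) and Assumption 4, the following hold for all $j$ with probability tending to one:

- (E1) $T_{0,n}(k)\le K_n$ whenever $\rho(k)\ge\ell$;
- (E2) $T_{0,n}(k)<T_j$ whenever $\iota_j<|k-k_j|<\ell$;
- (E3) $T_j>K_n$.

Work on this event, and note that $T_{s,e}\le T_{0,n}$. Put $\iota=\max_j\iota_j$, and take $n$ so large that $\iota\le\ell$ and every segment has length at least $h+\iota$.

Suppose that $|s-k_{j_1}|\le\iota$ and $|e-k_{j_2}|\le\iota$, where $0\le j_1<j_2\le m_o+1$. We show by induction on $j_2-j_1$ that SNCP on $(s,e]$ returns one point within $\iota_j$ of each $k_j$ with $j_1<j<j_2$, and nothing else.

The centre of any window inside $(s,e]$ lies in $[s+h,e-h]$. It is therefore at distance at least $\ell$ from every $k_j$ with $j\le j_1$ or $j\ge j_2$. If $j_2=j_1+1$, the algorithm stops by (E1).

Otherwise, the window defining $T_j$ lies inside $(s,e]$ for every $j_1<j<j_2$. For these $j$, (E3) gives $T_{s,e}(\hat k)\ge T_j>K_n$, so $\hat k$ is recorded. By (E1), $|\hat k-k_j|<\ell$ for one such $j$, and by (E2), $|\hat k-k_j|\le\iota_j$. The induction hypothesis now applies to $(s,\hat k]$ and $(\hat k,e]$.

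Taking $(s,e]=(0,n]$ proves (ii). ∎

### S.1.3 Lemmas

**Proof of Lemma S.1.** Write $N=N(k,b)$. By (S.1),
$$
(i-k)|\mu_{k,i}-\mu_{k,b}|\lesssim\sqrt n\,|C(k,i,b)|,\qquad k<i<b.\tag{S.7}
$$

(a) For $k<i\le k+\ell$ we have $\mu_{k,i}=\theta_j$. Squaring (S.7) and summing over these $i$ gives $\ell^3(\theta_j-\mu_{k,b})^2\lesssim n^2N^2$, which is the claim for $i=k$. For the other $i$, (S.1) and $b-i\ge i-k$ give $|\mu_{i,b}-\mu_{k,b}|\lesssim|\theta_j-\mu_{k,b}|$, and the claim follows.

(b) Here $k_j<k+\ell<n$, so $k_j$ is a change-point and $(k+\ell,k+3\ell]$ lies inside segment $j+1$. By averaging, some $i\in(k+\ell,k+2\ell]$ satisfies
$$
C(k,i,b)^2+C(k,i+\ell,b)^2\le nN^2/\ell .
$$
By (S.7), both $\mu_{k,i}$ and $\mu_{k,i+\ell}$ are within a constant multiple of $N/\sqrt n$ of $\mu_{k,b}$. Applying (S.1) to the triples $(k,k_j,i)$ and $(k,i,i+\ell)$, in that order, we get
$$
\frac\rho n\,|\delta_j|\ \lesssim\ |\mu_{k,i}-\theta_{j+1}|\ \lesssim\ |\mu_{k,i}-\mu_{k,i+\ell}|\ \lesssim\ \frac N{\sqrt n}.
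$$
This bounds $|\delta_j|$. The inequality $|\mu_{k,b}-\theta_j|\le|\mu_{k,b}-\mu_{k,i}|+|\mu_{k,i}-\theta_{j+1}|+|\delta_j|$ completes the proof. ∎

**Proof of Lemma S.2.** Let $\gamma=\epsilon/5$, so that $n\gamma\le\ell$ for large $n$. For $L>0$, define
$$
\Phi_L(f)=\inf_{0\le u\le1-\gamma}\Big\{\int_0^\gamma\big(|f(u+x)-f(u)|-Lx\big)_+^2\,dx\Big\}^{1/2}.
$$
This functional is Lipschitz in the supremum norm, so $\Phi_L(W_{n,j})$ converges in distribution to $\Phi_L(\sigma_jB)$.

The limit is almost surely positive. Indeed, for a continuous path the infimum is attained. If it is zero, then for some $u$ we have $\sigma_j|B(u+x)-B(u)|\le Lx$ on $[0,\gamma]$. For every large integer $r$, three consecutive increments of $\sigma_jB$ on the grid of mesh $1/r$ are then at most $8L/r$ in absolute value. By independence and a union bound, this has probability $O(r\cdot r^{-3/2})$, which tends to zero.

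Fix $M>0$. Suppose that $Z_n\le M$, and that $\hat N(k,b)\le1$ for one of the blocks in question. Then $N(k,b)\le M+1$ by (S.2). By Lemma S.1(a), there is a constant $L=L(M)$ such that, for $k<i\le k+\ell$,
$$
\sqrt n\,|\hat\theta_{i,b}-\theta_j|\le\frac{nZ_n}{b-i}+\sqrt n\,|\mu_{i,b}-\theta_j|\le L .
$$
For the same $i$, write
$$
\frac{i-k}{\sqrt n}(\hat\theta_{k,i}-\theta_j)=\frac{b-k}{b-i}\,\hat C(k,i,b)+\frac{i-k}{\sqrt n}(\hat\theta_{i,b}-\theta_j).
$$
The block $(k,i]$ lies inside segment $j$, so the left side is within $R_n$ of $W_{n,j}(i/n)-W_{n,j}(k/n)$. Hence
$$
|W_{n,j}(i/n)-W_{n,j}(k/n)|-L\,\frac{i-k}n\le2|\hat C(k,i,b)|+R_n .
$$
Now take $u=k/n$ in the definition of $\Phi_L$. As $W_{n,j}$ is constant on each $[i/n,(i+1)/n)$, Minkowski's inequality gives $\Phi_L(W_{n,j})\le2\hat N(k,b)+R_n$.

Thus, for $0<\eta<1$ and with the minimum taken over the blocks in question,
$$
\limsup_nP\big(\min\hat N(k,b)\le\eta\big)\le\limsup_nP(Z_n>M)+\sum_jP\big(\Phi_L(\sigma_jB)\le3\eta\big).
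$$
Let $\eta\to0$ and then $M\to\infty$. ∎

## S.2 Consistency for a multivariate mean

For a unit vector $v$, a superscript $v$ marks a quantity computed from the scalar series $v^\top Y_t$. Let $W_n$ be the piecewise linear function with $W_n(i/n)=n^{-1/2}\sum_{t=1}^iX_t$. It converges weakly to $\Sigma^{1/2}\mathcal B_d$.

**Lemma S.3.** *Uniformly over unit vectors $v$ and blocks with $b-a\ge h$, $1/\hat N^v(a,b)=O_p(1)$.*

**Proof of Theorem 2.** By Lemma S.3, every $\hat V$ is positive definite with probability tending to one. On that event, the Cauchy–Schwarz inequality gives $T^*=\max_vT^v$.

The constant in (S.3) does not depend on the change sizes, which may even be zero. So (S.3) holds for all $v$ with one constant. Moreover, $\sup_vZ_n^v\le2\sup_u|W_n(u)|=O_p(1)$. Lemma S.3 now gives $T^*(a,k,b)=O_p(1)\,n^2/\rho(k)^2$ uniformly over windows, and hence (S.4) and (S.5). The choice $v=\delta_j/|\delta_j|$ gives (S.6). The induction in Section S.1.2 uses nothing else. ∎

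The proof of the lemma removes the signal by minimizing over it, a device that ZJS also use. Pešta and Wendler (2020) and Heinrichs and Mies (2026) likewise control normalizers through the failure of Brownian paths to be piecewise affine.

**Proof of Lemma S.3.** With $\gamma=\epsilon/5$, consider the finitely many intervals $J=[r\gamma,(r+1)\gamma]\subset[0,1]$, where $r$ is an integer. Put
$$
\Psi(f)=\min_J\ \min_{|v|=1}\ \min_{\alpha,\beta\in\mathbb R}\Big\{\int_J\big(v^\top f(u)-\alpha-\beta u\big)^2du\Big\}^{1/2}.
$$
Let $g$ interpolate linearly the values $g(i/n)=\hat C^v(a,i,b)$, with $g(a/n)=g(b/n)=0$. By convexity, $\int g^2\le\hat N^v(a,b)^2$.

The interval $[a,a+h]$ has a subinterval of length at least $h/2\ge2n\gamma$ with no change-point in its interior. After rescaling, this subinterval contains some $J$, and on that $J$ the function $g-v^\top W_n$ is affine. Hence $\hat N^v(a,b)\ge\Psi(W_n)$.

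The functional $\Psi$ is Lipschitz in the supremum norm, so it remains to show that $\Psi(\Sigma^{1/2}\mathcal B_d)>0$ almost surely. If it vanished, some unit vector would be orthogonal to all second differences of $\Sigma^{1/2}\mathcal B_d$ within some $J$. But the second differences over $d$ fixed disjoint subintervals of $J$ are independent nondegenerate Gaussian vectors, and they span $\mathbb R^d$ almost surely. ∎

## S.3 Verification of Assumption 3′

Fix $a<i<b$ and put $w=(i-a)/(b-a)$. Let $G$ and $H$ be the average distribution functions on $(a,i]$ and $(i,b]$.

**Example 1 (Quantile change).** Suppose that the $F^{(j)}$ have densities lying between two positive constants on $[\min_j\theta_j,\max_j\theta_j]$. The same bounds hold for their mixtures, whose quantiles lie in this interval. The definition of a quantile gives
$$
w\{G(\theta_{a,b})-G(\theta_{a,i})\}=(1-w)\{H(\theta_{i,b})-H(\theta_{a,b})\}.
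$$
So $\theta_{a,b}$ lies between $\theta_{a,i}$ and $\theta_{i,b}$, and the numbers $w|\theta_{a,i}-\theta_{a,b}|$ and $(1-w)|\theta_{i,b}-\theta_{a,b}|$ agree up to a bounded factor. The quantity $w(1-w)|\theta_{a,i}-\theta_{i,b}|$ is a convex combination of these two numbers, which proves Assumption 3′. The changes need not be monotone.

**Example 2 (Variance change).** Let $\nu_j$ be the mean of $F^{(j)}$, and let $\delta_{\min}=\min_j|\delta_j|$. As in ZJS, suppose that the variances are monotone, say decreasing, and that the mean changes are small: $\max_{j,j'}(\nu_j-\nu_{j'})^2\le\lambda\delta_{\min}$ for a fixed $\lambda<1$.

Let $I\le I'$ be the segment labels of independent uniform times in $(a,i]$ and $(i,b]$. Put $\pi=P(I\ne I')$ and $\beta=(E\nu_I-E\nu_{I'})^2$. Then
$$
\theta_{a,i}-\theta_{i,b}\ge\pi\delta_{\min}-\operatorname{Var}(\nu_{I'}),\qquad
\beta+\operatorname{Var}(\nu_{I'})\le E(\nu_I-\nu_{I'})^2\le\lambda\pi\delta_{\min}.
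$$
Hence $\beta\le\lambda(\theta_{a,i}-\theta_{i,b})$. Since $\theta_{a,b}=w\theta_{a,i}+(1-w)\theta_{i,b}+w(1-w)\beta$, Assumption 3′ holds with $C_1=1-\lambda$ and $C_2=1+\lambda$.

## S.4 Failure of SNCP under the weaker reading of Assumption 3.3\*

On its weaker reading, Assumption 3.3\* of ZJS makes two demands. The first is that, for pairs of segment distributions and $w\in[0,1]$,
$$
\big|\theta\big(wF^{(j)}+(1-w)F^{(j')}\big)-\theta_{j'}\big|\asymp w\,|\theta_j-\theta_{j'}| .
$$
The second is that, for $a<k_j<k_{j+1}<b$,
$$
C_1|x+y|\le|\theta_{a,k_{j+1}}-\theta_{k_j,b}|\le C_2(|x|+|y|),
$$
where $x=\frac{k_j-a}{k_{j+1}-a}(\theta_{a,k_j}-\theta_{j+1})$ and $y=\frac{b-k_{j+1}}{b-k_j}(\theta_{j+1}-\theta_{k_{j+1},b})$. A linear functional meets both demands. When $m_o=2$, neither demand constrains mixtures of all three segments.

Let $n$ be a multiple of 12, and take $\epsilon=1/4$, $k_1=n/3$, $k_2=2n/3$ and $\delta=n^{-1/3}$. Let $Y_t^{(j)}=(j,\ j\delta+X_t)$, where the $X_t$ are independent standard normal variables. Define
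$$
\theta(F)=\int y_2\,F(dy)+\mathbf 1\big\{\text{the first marginal of $F$ gives masses }\tfrac19,\tfrac49,\tfrac49\text{ to }1,2,3\big\}.
$$
This functional is linear on mixtures of two segment distributions, so both demands are met.

Perturbing $F^{(j)}$ towards a point $(j,z)$ leaves the first marginal of any mixture unchanged. The partial influence function is therefore $z-j\delta$. Thus $\bar\xi_{a,b}$ is the average of the $X_t$ on $(a,b]$, and $r_{a,b}=0$. Assumptions 3.1 and 3.2 of ZJS hold, with $\delta_1=\delta_2=\delta$ and $n\delta^2=n^{1/3}\to\infty$.

The indicator is nonzero only on the block $(h,n]$, where $h=n/4$. This block enters (1) only through the numerator of $T(0,h,n)$. Every other numerator, and every denominator, is that of the sample mean of the second coordinate.

For the sample mean, (S.2) shows that all $\hat C$ and $\hat N$ are $O_p(\sqrt n\,\delta)=O_p(n^{1/6})$, uniformly. By Lemma S.3, the statistics on all other windows are therefore $O_p(n^{1/3})$, uniformly. On the other hand,
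$$
|\hat C(0,h,n)|=\tfrac3{16}\sqrt n+O_p(n^{1/6}),\qquad\text{so that}\qquad n^{2/3}/T(0,h,n)=O_p(1).
$$
For any threshold $K_n=o(n\delta^2)$, SNCP thus records the point $n/4$ with probability tending to one. That point is at distance $n/12$ from the nearest change-point, so consistency fails.
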